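\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title[An extremal property of regularly varying claims]{An extremal property of regularly varying claims for the ratio of sum to maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent positive claims with an arbitrary common distribution, counted by an independent near mixed Poisson process with positive mixing variable. Remove a fixed number of largest claims and divide the remaining sum by the largest remaining claim. We ask which claim distributions minimize the upper limit of an expected loss of this ratio. We treat a class of convex losses that contains, up to affine terms, the strictly convex powers and the decreasing exponentials. If the best of Darling's limit laws for the loss has index $\alpha\in(0,1)$, then the minimizers are exactly the distributions with regularly varying tail of index $-\alpha$. Thus a single one-sided moment bound characterizes regular variation. It follows that, among the limit laws of the ratio with a given mean larger than one, Darling's law has the smallest variance, integer moments and Laplace transform. Every larger variance is attained.
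\end{abstract}

\maketitle

\section{Introduction}

The ratio of the aggregate claim to the largest claim is a standard measure of how strongly a portfolio is driven by single events. For regularly varying claims with index $-\alpha$, $0<\alpha<1$, its limit law goes back to Darling \cite{Da}, and Teugels \cite{Te} treated the ratio after removal of the largest terms. Albrecher, Robert and Teugels \cite{ART} considered near mixed Poisson claim numbers. They computed the variance and all moments of the limiting ratio, and observed that these do not depend on the mixing law.

This paper asks what becomes of those formulas when regular variation is dropped. Can another claim distribution make the ratio less variable, so that the largest claim predicts the total more accurately? The answer is no. The formulas become lower bounds, and only regularly varying tails attain them.

Let $X_1,X_2,\ldots$ be independent copies of a positive random variable $X$, with an arbitrary distribution function $F=1-\overline F$ and tail quantile function $U(y)=F^{\leftarrow}(1-1/y)$. We write $\overline F\in RV_{-\alpha}$ for regular variation with index $-\alpha$. For $\alpha>0$ this is equivalent to $U\in RV_{1/\alpha}$ (see \cite{BGT}). Let $X_1^*\le\dots\le X_n^*$ be the order statistics of the first $n$ claims. Fix an integer $s\ge0$, put $r=s+1$ and define
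\[
R_n=\frac{X_1^*+\dots+X_{n-s}^*}{X_{n-s}^*}\quad(n\ge r),\qquad R_n=1\quad(n<r).
\]
The number of claims $N(t)$ is independent of the claim sizes and near mixed Poisson (NMP), which in this paper means
\[
N(t)/t\overset{D}{\to}\Theta\quad(t\to\infty),\qquad P(0<\Theta<\infty)=1.
\]
The deterministic count $N(t)=\lfloor t\rfloor$ is included. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process. If $\overline F\in RV_{-\alpha}$ with $0<\alpha<1$, then (see \cite[Section 3]{ART})
\begin{equation}\label{darling}
R_{N(t)}\overset{D}{\to}R^{(\alpha)}=\sum_{k\ge r}(\Gamma_r/\Gamma_k)^{1/\alpha},
\end{equation}
where
\begin{equation}\label{meanvar}
ER^{(\alpha)}=1+\frac{r\alpha}{1-\alpha},\qquad
\var R^{(\alpha)}=\frac{r\alpha}{(2-\alpha)(1-\alpha)^2}.
\end{equation}
We call the law of $R^{(\alpha)}$ Darling's law, whatever the value of $s$.

Several converses of \eqref{darling} are known. For $s=0$ and deterministic counts, regular variation follows from convergence of $R_n$ to a nondegenerate law, or from convergence of $ER_n$ to a finite limit (Breiman \cite{Br}, Bingham and Teugels \cite{BT}). Kevei and Mason \cite{KM} proved the distributional converse for subordinators and every $s$. Pavlenkov \cite{Pa} recently characterized the subsequences along which the maximum dominates the sum. Nguyen \cite{Ng} compared Darling's laws for different $\alpha$ in the Laplace transform order.

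These results start from a limit, or stay within the regularly varying class. Our main theorem compares all claim distributions and assumes no convergence. To our knowledge it is new even for deterministic counts. A special case is that every $F$ satisfies
\begin{equation}\label{example}
\limsup_{n\to\infty}E\left(\frac{X_1+\dots+X_n}{\max(X_1,\dots,X_n)}-\frac{28}{9}\right)^2\ \ge\ \frac{208}{81},
\end{equation}
with equality if and only if $\overline F\in RV_{-1/2}$. For NMP counts the classical converses fail and other limit laws appear. The theorem then singles out Darling's law among them.

Section \ref{sec2} gives an exact formula for logarithmic averages of the laws of $R_n$. Section \ref{sec3} states the main theorem, and Section \ref{sec4} applies it to limit laws with a given mean. The proofs for these two sections are in Section \ref{sec5}, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

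Put $v_i=\log(\Gamma_{r+i}/\Gamma_r)$, $i\ge1$. Given $\Gamma_r$, these points form a Poisson process on $(0,\infty)$ with intensity $\Gamma_re^v\,dv$. This is a negative binomial point process, as in \cite{IM}. For a function $W$ on $(0,\infty)$ let
\[
\|W\|=\int_0^\infty|W(v)|e^v\,dv,\qquad Z[W]=\sum_{i\ge1}W(v_i).
\]
Suppose that $0\le W\le1$ and $\|W\|<\infty$. Conditioning on $\Gamma_r$ gives
\begin{equation}\label{moments}
\begin{gathered}
EZ[W]=r\|W\|,\qquad EZ[W]^2=r\|W^2\|+r(r+1)\|W\|^2,\\
Ee^{-\lambda Z[W]}=\bigl(1+\|1-e^{-\lambda W}\|\bigr)^{-r}.
\end{gathered}
\end{equation}
The conditional cumulants of $Z[W]$ are at most $\Gamma_r\|W\|$, so each moment is bounded in terms of $r$ and $\|W\|$. Also, $Z[W]$ increases stochastically with $r$. We write $E_j$ for expectation with $r$ replaced by $j$. Mecke's formula \cite[Theorem 4.1]{LP} and size-biasing of $\Gamma_r$ give
\begin{equation}\label{mecke}
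E\sum_i\varphi(v_i,Z[W])=r\int_0^\infty E_{r+1}\varphi\bigl(v,Z[W]+W(v)\bigr)e^v\,dv
\end{equation}
whenever either side converges absolutely.

For $b>0$ let $P_b(v)=e^{-(1+1/b)v}$ and $Z_b=Z[P_b]$. Then $\|P_b\|=b$, the variable $Z_b$ increases with $b$, and
\[
R^{(\alpha)}=1+Z_a,\qquad a=\frac{\alpha}{1-\alpha}.
\]
For a general $F$, the roles of $P_b$ and $b$ are played by
\[
W_x(v)=\frac{U(e^{x-v})}{U(e^x)}\,1_{\{v<x\}},\qquad A(x)=\|W_x\|\le e^x-1\qquad(x>0).
\]
We set $W_x=0$ and $A(x)=0$ for $x\le0$. The function $A$ is the ratio from Karamata's theorem, and it is also used in \cite{KM,Pa}. With $J(x)=\int_0^xU(e^u)e^{-u}du$ we have $U(e^x)=e^xJ(x)/A(x)$, and hence $(\log J)'=1/A$ a.e. Put
\[
T_x(v)=\exp\Bigl(-\int_0^v\frac{du}{A(x-u)}\Bigr),\qquad 1/0=\infty.
\]
It follows that, for $x>0$,
\begin{equation}\label{tail}
\int_v^\infty W_x(u)e^u\,du=A(x)T_x(v),\qquad
W_x(v)=\frac{e^{-v}A(x)T_x(v)}{A(x-v)}\quad(v<x).
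\end{equation}
We may write $X_i=U(\exp\mathbf e_i)$ with independent standard exponential variables $\mathbf e_i$. Thus, for $\varphi\ge0$ with $\varphi(0)=0$,
\begin{equation}\label{trunc}
e^x\,E\varphi\bigl(\min(X/U(e^x),1)\bigr)=\varphi(1)+\|\varphi(W_x)\|.
\end{equation}
The choice $\varphi(w)=w$ shows that
\begin{equation}\label{mono}
x\mapsto e^{-x}(1+A(x))\quad\text{is nonincreasing on }\mathbb R
\end{equation}
(compare \cite[Lemma 2.2]{Pa}). Finally, let $Y_x=r+\#\{i:v_i<x\}$, so that $e^{-x}Y_x\to\Gamma_r$ a.s.

\begin{proposition}\label{logav}
For nonnegative measurable $f$ and $\omega$,
\[
\sum_{n\ge r}\frac{\omega(\log n)}{n}\,Ef(R_n)=\int_0^\infty E\bigl\{\omega(\log Y_x)f(1+Z[W_x])\bigr\}\,dx.
\]
\end{proposition}

\begin{proof}
Let $\xi_n$ be the $r$th largest of $\mathbf e_1,\dots,\mathbf e_n$. Its density at $x$ is
\[
n\binom{n-1}{r-1}e^{-rx}(1-e^{-x})^{n-r}=nP(Y_x=n).
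\]
Given $\xi_n=x$, the distances from $x$ to the $n-r$ smaller variables form an independent sample from the density $e^v/(e^x-1)$ on $(0,x)$. The ratio $R_n$ is $1$ plus the sum of $W_x$ over this sample. Given $Y_x=n$, the points $v_i<x$ form a sample with the same law. Integrate over $x$ and sum over $n$.
\end{proof}

\begin{proposition}\label{apriori}
\textup{(i)} If $A$ is unbounded, then $R_{N(t_k)}\to\infty$ in probability along some sequence $t_k\to\infty$.

\textup{(ii)} If $A$ is bounded, then $\sup_nER_n^k<\infty$ for all $k$. If moreover $f$ is continuous with at most polynomial growth and $G(n)=Ef(R_n)$, then
\[
Ef(R_{N(t)})-EG(\lceil t\Theta\rceil)\to0.
\]
\end{proposition}

\begin{proof}
Given $\xi_n=x$, the variable $R_n-1$ is a sum of independent $[0,1]$-valued terms with total mean $\mu=(n-r)A(x)/(e^x-1)$. So its conditional variance is at most $\mu$, and its conditional $k$th moment is at most $C_k(1+\mu)^k$.

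(i) Let $A(x_k)\to\infty$ and $l_k=\frac14\log(1+A(x_k))\le x_k/4$. By \eqref{mono}, $1+A\ge e^{2l_k}$ on $[x_k-2l_k,x_k]$. Take $t_k=e^{x_k-l_k}$. Both $\log(N(t_k)/t_k)$ and $\xi_{N(t_k)}-\log t_k$ are tight, so $\mu\to\infty$ in probability. Chebyshev's inequality gives the claim.

(ii) If $A\le K$, then $\mu\le n\min\{1,K/(e^x-1)\}\le(1+K)ne^{-x}$. The variable $e^{-\xi_n}$ is Beta$(r,n-r+1)$, so $ne^{-\xi_n}$ has bounded moments. Hence so has $R_n$.

Let $r\le n\le n'$. With probability at least $1-r(n'-n)/n'$, the $r$ largest of $\mathbf e_1,\dots,\mathbf e_{n'}$ are among the first $n$. On this event, $R_{n'}-R_n$ is the contribution to $R_{n'}$ of the claims numbered $n+1,\dots,n'$. By exchangeability, that contribution has mean $(1-n/n')ER_{n'}$. With the moment bounds, this gives $G(n')-G(n)\to0$ when $n\to\infty$ and $n'/n\to1$. Since $G$ is bounded, Skorokhod's representation of $N(t)/t\to\Theta$ along an arbitrary sequence completes the proof.
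\end{proof}

\section{Minimal expected loss over all claim distributions}\label{sec3}

Let $\mathcal C$ be the class of non-affine functions $f\in C^2[1,\infty)$ such that
\begin{equation}\label{class}
f''(x)=g(x)+\int_{(0,\infty)}e^{-\lambda x}\rho(d\lambda),\qquad x\ge1.
\end{equation}
Here $g$ is nonnegative, nondecreasing and of at most polynomial growth, and $\rho$ is a positive measure with $\int e^{-\lambda}\rho(d\lambda)<\infty$. The class is closed under positive linear combinations and under addition of affine functions. It contains
\[
x^p\ \ (p>1\text{ or }p<0),\qquad -x^p\ \ (0<p<1),\qquad -\log x,\qquad e^{-\lambda x}\ \ (\lambda>0).
\]
We first compare Darling's laws with each other.

\begin{proposition}\label{convex}
For $f\in\mathcal C$, the function $D(b)=Ef(1+Z_b)$ is differentiable and strictly convex on $(0,\infty)$.
\end{proposition}

So at most one $\alpha\in(0,1)$ minimizes $Ef(R^{(\alpha)})$. If it exists, we call it the \emph{optimal index} of $f$. It is characterized by $D'(a)=0$. Since $EZ_b=rb$, any prescribed $\alpha\in(0,1)$ is the optimal index of the loss $f(x)-D'(a)x/r$.

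\begin{theorem}\label{main}
Let $f\in\mathcal C$ have optimal index $\alpha\in(0,1)$. For every claim distribution $F$ and every NMP process,
\[
\limsup_{t\to\infty}Ef(R_{N(t)})\ \ge\ Ef(R^{(\alpha)}).
\]
Equality holds if and only if $\overline F\in RV_{-\alpha}$, and then the upper limit is a limit.
\end{theorem}

The distribution $F$ may have atoms and gaps, and $\Theta$ need not have any moments. For the quadratic loss everything is explicit.

\begin{corollary}\label{quad}
Let $0<\alpha<1$ and $e_\alpha=\frac{\alpha}{1-\alpha}+\bigl(\frac{1-\alpha}{2-\alpha}\bigr)^2$. For every $F$ and every NMP process,
\[
\limsup_{t\to\infty}E\Bigl(R_{N(t)}-1-\frac{r\alpha}{1-\alpha}-e_\alpha\Bigr)^2\ \ge\ \frac{r\alpha}{(2-\alpha)(1-\alpha)^2}+e_\alpha^2,
\]
with equality if and only if $\overline F\in RV_{-\alpha}$.
\end{corollary}

The case $s=0$, $\alpha=1/2$, $N(t)=\lfloor t\rfloor$ is \eqref{example}.

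\section{Limit laws with a given mean}\label{sec4}

When the limiting mean is prescribed, the affine part of the loss plays no role. We then obtain a bound for every $f\in\mathcal C$.

\begin{corollary}\label{given}
Let $1<m<\infty$, $\alpha=(m-1)/(m+s)$ and $f\in\mathcal C$.

\textup{(i)} If $ER_{N(t)}\to m$, then $\limsup_{t\to\infty}Ef(R_{N(t)})\ge Ef(R^{(\alpha)})$.

\textup{(ii)} If $R_{N(t)}\overset{D}{\to}R$ with $ER=m$, then $Ef(R)\ge Ef(R^{(\alpha)})$.

\noindent In both cases equality holds if and only if $\overline F\in RV_{-\alpha}$.
\end{corollary}

By Proposition \ref{apriori}, every finite limit $R$ has moments of all orders. So (ii) covers all finite limits except $R=1$ a.s. It gives
\[
ER^k\ge E(R^{(\alpha)})^k\quad(k\ge2),\qquad Ee^{-\lambda R}\ge Ee^{-\lambda R^{(\alpha)}}\quad(\lambda>0),
\]
and equality in any one of these forces regular variation. The moments on the right are those computed in \cite[Corollary 3.1]{ART}. For $s=0$ and $f(x)=1/x$, we see that Darling's law also minimizes the expected share of the largest claim, given $m$. For the variance, the bound is the only constraint.

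\begin{proposition}\label{range}
Let $1<m<\infty$ and $0\le\sigma^2<\infty$. There are a claim distribution and an NMP process for which $R_{N(t)}$ has a limit law with mean $m$ and variance $\sigma^2$ if and only if
\begin{equation}\label{region}
\sigma^2\ \ge\ \frac{(m-1)(m+s)^2}{(s+1)(m+2s+1)}.
\end{equation}
The process can be taken to be mixed Poisson.
\end{proposition}

Darling's laws lie on the boundary of this region. Hence, for mixed Poisson counts, regular variation does not follow from convergence of the ratio in law, even together with all its moments.

\section{Proofs}\label{sec5}

The central step is Lemma \ref{diss}. It bounds the excess loss at level $x$ from below by a multiple of $(A(x)-a)^2$ plus the derivative of a bounded function. This is a dissipation inequality in the sense of Willems \cite{Wi}. Its proof borrows the idea behind the rearrangement inequality of Lorentz \cite{Lo}, and the truncation device of Crandall and Tartar \cite{CT} for order-preserving maps.

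By \eqref{class}, every $f\in\mathcal C$ can be written as
\begin{equation}\label{decomp}
f=f_0+\int f_\lambda\,\frac{\rho(d\lambda)}{\lambda^2},\qquad f_0''=g,\qquad
f_\lambda(x)=e^{-\lambda x}-e^{-\lambda}+\lambda e^{-\lambda}(x-1).
\end{equation}
Both $f_\lambda$ and $f_\lambda'$ lie between $0$ and $\lambda^2e^{-\lambda}x^2$. This justifies the interchanges of $\rho$-integrals and expectations below.

For the exponential losses, fix $\lambda>0$ and put $B[W]=1+\|1-e^{-\lambda W}\|$. Let $(c)_n=c(c+1)\cdots(c+n-1)$. With $c=1/(1+b)$ we have $\|1_{\{P_b>y\}}\|=y^{c-1}-1$ for $0<y<1$, and therefore
\begin{equation}\label{kummer}
e^\lambda B[P_b]=1+\lambda\int_0^1e^{\lambda(1-y)}y^{c-1}dy=\sum_{n\ge0}\frac{\lambda^n}{(c)_n}=:M(c).
\end{equation}

\begin{lemma}\label{facts}
\textup{(i)} The function $b\mapsto\log B[P_b]$ has a strictly negative second derivative.

\textup{(ii)} Let $w(c)=1+(1-c)/(cM(c))$. Then $1\le w(c)\le1/c$, and $q(c)=(1-c)w(c)$ is nonincreasing on $(0,1]$.
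\end{lemma}

\begin{proof}
(i) Regard $n$ as random, with probabilities $p_n=\lambda^n/((c)_nM(c))$, and let $h_n=\sum_{0\le j<n}(c+j)^{-1}$. Then
\[
(\log M)'=-Eh_n,\qquad(\log M)''=\var h_n+E\sum_{0\le j<n}(c+j)^{-2}<\var h_n+\frac{Eh_n}{c}.
\]
The second derivative in $b$ is $c^4(\log M)''+2c^3(\log M)'$. So it suffices to show that $c\var h_n\le Eh_n$.

Put $d_0=0$ and $d_n=c+n-1$ for $n\ge1$. For $n\ge1$ we have $p_nd_n=\lambda p_{n-1}$ and $d_n(h_n-h_{n-1})=1$. Hence $Ed_n=\lambda$ and $\cov(d_n,h_n)=1-p_0\le cEh_n$. The sequences $h_n$ and $d_n-c^2h_n$ are both nondecreasing, so their covariance is nonnegative. Thus $c^2\var h_n\le cEh_n$.

(ii) The bounds on $w$ follow from $M\ge1$. Let
\[
H(c)=cM(c)=c+\lambda\sum_{n\ge0}\frac{\lambda^n}{(1+c)_n}\ge\lambda.
\]
Then
\[
-H'\le\lambda\sum_{n\ge1}\frac{n\lambda^n}{(1+c)_n}\le\lambda^2\sum_{n\ge1}\frac{\lambda^{n-1}}{(1+c)_{n-1}}\le\lambda H\le H^2.
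\]
So $(1/H)'\le1$. Since $q=1-c+(1-c)^2/H$, we get $q'\le-1+(1-c)^2\le0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{convex}]
We have $\partial_bZ_b=\sum_ib^{-2}v_iP_b(v_i)$. Locally in $b$, this is dominated by a multiple of $Z_{b'}$ for a larger $b'$, so we may differentiate under the expectation. Let $\tau,\tau'$ be independent variables with density $ue^{-u}$, independent of the rest. Put $\chi=e^{-(1+b)\tau}$ and $\chi'=e^{-(1+b)\tau'}$. Formula \eqref{mecke} and the substitution $v=bu$ give
\begin{equation}\label{Dprime}
D'(b)=rE_{r+1}f'(1+Z_b+\chi).
\end{equation}
Repeating the computation,
\[
D''(b)=r(r+1)E_{r+2}f''(1+Z_b+\chi+\chi')-rE_{r+1}\{\tau\chi f''(1+Z_b+\chi)\},
\]
which is continuous in $b$. Suppose that $f''=g\not\equiv0$. Since $\tau\chi\le1$, $g$ is nondecreasing and $Z_b$ is unbounded,
\begin{equation}\label{Dsecond}
D''(b)\ge r^2E_{r+1}g(1+Z_b+\chi)>0.
\end{equation}
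For $f(x)=e^{-\lambda x}$, the function $D(b)=\exp(-\lambda-r\log B[P_b])$ is strictly convex by Lemma \ref{facts}(i). Affine $f$ give affine $D$, so \eqref{decomp} gives the general case.
\end{proof}

Now fix $a>0$, and suppose that $A\le K$ for some $K\ge a$. Define
\[
\Phi(x)=Ef(1+Z[W_x]),\qquad\delta(x)=\int_{\mathbb R}e^{-|u|}(A(x+u)-a)^2\,du.
\]
If $\delta(x_k)\to0$, then $A(x_k+\cdot)\to a$ locally in $L^2$. By \eqref{mono} the convergence is locally uniform, and in particular $x_k\to\infty$. So \eqref{tail} and Scheff\'e's lemma give
\begin{equation}\label{regular}
\delta(x_k)\to0\quad\Longrightarrow\quad W_{x_k}\to P_a\text{ pointwise and }\|W_{x_k}-P_a\|\to0.
\end{equation}
Call a measurable function $V$ on $[1,\infty)$ \emph{negligible} if it is bounded and $V(x_k)\to0$ whenever $\delta(x_k)\to0$. For such $V$ and every $\eta>0$, there is a constant $C_\eta$ with
\begin{equation}\label{negl}
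|V|\le\eta+C_\eta\delta.
\end{equation}

\begin{lemma}\label{diss}
Let $A\le K$ and $f\in\mathcal C$. There are $\kappa>0$ and a negligible $V$ such that, for $1\le x_1<x_2$,
\begin{equation}\label{eqdiss}
\int_{x_1}^{x_2}\bigl[\Phi-D(a)-D'(a)(A-a)-\kappa(A-a)^2\bigr]\,dx\ \ge\ V(x_2)-V(x_1).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Case 1: $f''=g\not\equiv0$.} Fix $x$ and put $b=A(x)$. By convexity,
\[
f(1+Z[W_x])\ge f(1+Z_b)+f'(1+Z_b)\,Z[W_x-P_b].
\]
We take expectations with \eqref{mecke} and integrate by parts. By \eqref{tail}, the integral of $(W_x-P_b)(u)e^u$ over $(v,\infty)$ is $b(T_x(v)-e^{-v/b})$, which vanishes at $v=0$ and at infinity. Hence
\begin{align*}
\Phi(x)-D(b)&\ge r\int_0^\infty E_{r+1}f'(1+Z_b+P_b(v))\,(W_x-P_b)(v)\,e^v\,dv\\
&=\int_0^\infty k(b,v)\bigl(e^{-v/b}-T_x(v)\bigr)\,dv,
\end{align*}
where
\[
k(b,v)=r(1+b)P_b(v)\,E_{r+1}g(1+Z_b+P_b(v)).
\]
The kernel $k$ is nondecreasing in $b$, and $0\le k\le Ce^{-v}$ for $b\le K$. For $0\le b\le K$ let
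\[
\Psi_v(b)=\int_a^bk(y,v)\,\frac{\partial}{\partial y}e^{-v/y}\,dy.
\]
Then $|\Psi_v|\le Ce^{-v}$. By monotonicity of $k$,
\[
k(b,v)\bigl(e^{-v/b}-e^{-v/b'}\bigr)\ge\Psi_v(b)-\Psi_v(b'),\qquad 0\le b'\le K.
\]
Jensen's inequality gives $T_x(v)\le v^{-1}\int_0^ve^{-v/A(x-u)}du$. Combining these bounds,
\[
\Phi(x)-D(A(x))\ge\int_0^\infty\Bigl[\Psi_v(A(x))-\frac1v\int_0^v\Psi_v(A(x-u))\,du\Bigr]dv.
\]
The right side is a.e.\ the derivative of the Lipschitz function
\[
V(x)=\int_0^\infty\!\!\int_0^v\Bigl(1-\frac uv\Bigr)\Psi_v(A(x-u))\,du\,dv.
\]
Since $\Psi_v(a)=0$, dominated convergence shows that $V$ is negligible. By \eqref{Dsecond} and continuity of $D''$, there is $\kappa>0$ with $D(b)\ge D(a)+D'(a)(b-a)+\kappa(b-a)^2$ on $(0,K]$. This proves \eqref{eqdiss}.

\medskip
\textbf{Case 2: $f(x)=e^{-\lambda x}$.} The kernel $k$ need no longer be monotone, and we work with $\log B$ instead. We shall construct a negligible $V_\lambda$ such that
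\begin{equation}\label{logB}
\int_{x_1}^{x_2}\log\frac{B[W_x]}{B[P_{A(x)}]}\,dx\le V_\lambda(x_2)-V_\lambda(x_1),\qquad|V_\lambda|\le C_K\lambda^2,
\end{equation}
where $C_K$ depends only on $K$.

\emph{Step 1: passage to the scale of claim sizes.} For $\theta\in\mathbb R$ let
\[
I(\theta)=E\min(X,e^\theta),\qquad\beta(\theta)=e^\theta\,\overline F(e^\theta)/I(\theta),
\]
so that $\beta=(\log I)'$ a.e. If $x>0$ and $\overline F(e^\theta)\le e^{-x}$, then $U(e^x)\le e^\theta$, and \eqref{trunc} gives $e^{-\theta}I(\theta)\le(1+K)e^{-x}$. If $\overline F(e^\theta)=1$, then $\beta(\theta)=1$. Therefore $c_0\le\beta\le1$, where $c_0=1/(1+K)$.

Let $\nu$ be the measure on $[0,\infty)$ with an atom of mass $1+\lambda$ at $0$ and density $\nu_1(u)=\lambda^2\exp(-u+\lambda-\lambda e^{-u})$ on $(0,\infty)$. Its total mass is $1+\lambda e^\lambda$. For measurable $\gamma:\mathbb R\to[0,1]$ define
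\[
L_\gamma(\theta)=\log\int\exp\Bigl(-\int_{\theta-u}^\theta\gamma\Bigr)\nu(du),\qquad
\pi_\gamma^\theta(du)=\exp\Bigl(-L_\gamma(\theta)-\int_{\theta-u}^\theta\gamma\Bigr)\nu(du).
\]
For constant $\gamma\equiv c$ we write $\ell(c)$ and $\pi_c$. Increasing $\gamma$ multiplies the probability measure $\pi_\gamma^\theta$ by a nonincreasing function of $u$, and so makes it stochastically smaller. In particular,
\begin{equation}\label{pibound}
\pi_\gamma^\theta(u,\infty)\le\pi_0(u,\infty)\le\frac{\lambda^2e^{\lambda-u}}{1+\lambda e^\lambda}\le\lambda^2e^{-u}.
\end{equation}

Differentiation in $y$ shows that
\[
\int\min(y,e^{-u})\,\nu(du)=y+e^\lambda(1-e^{-\lambda y}),\qquad 0\le y\le1.
\]
Take this function as $\varphi$ in \eqref{trunc}, and put $\theta=\log U(e^x)$. As $e^{x-\theta}I(\theta)=1+A(x)$, we obtain
\[
e^\lambda B[W_x]=(1+A(x))e^{L_\beta(\theta)}-A(x).
\]
For $c=1/(1+b)$ we have $e^{-u}+\|\min(P_b,e^{-u})\|=(1+b)e^{-cu}$. Integration against $\nu$ gives, in the same way, $M(c)=e^\lambda B[P_b]=(1+b)e^{\ell(c)}-b$. The function $L\mapsto\log((1+b)e^L-b)$ is concave on $[0,\infty)$, with slope $w(c)$ at $\ell(c)$. Hence
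\begin{equation}\label{tangent}
\log\frac{B[W_x]}{B[P_{A(x)}]}\le w(c_*)\bigl(L_\beta(\theta)-\ell(c_*)\bigr),\qquad c_*=\frac1{1+A(x)}.
\end{equation}

\emph{Step 2: a rearrangement bound.} Write $\beta\vee c=\max(\beta,c)$. Differentiating the Lipschitz function $c\mapsto L_{\beta\vee c}(\theta)$ gives
\begin{equation}\label{layer}
L_\beta(\theta)-\ell(1)=\int_{c_0}^1\!\int_0^\infty\pi^\theta_{\beta\vee c}(u,\infty)\,1_{\{\beta(\theta-u)<c\}}\,du\,dc.
\end{equation}
We bound $\pi^\theta_{\beta\vee c}(u,\infty)$ by $\pi_c(u,\infty)$ and subtract \eqref{layer} for the constant function with value $\beta(\theta)$. This yields
\[
L_\beta(\theta)-\ell(\beta(\theta))\le\int_{c_0}^1\!\int_0^\infty\pi_c(u,\infty)\bigl[1_{\{\beta(\theta-u)<c\}}-1_{\{\beta(\theta)<c\}}\bigr]\,du\,dc.
\]
Now multiply by $q(\beta(\theta))\ge0$. The bracket is nonpositive when $\beta(\theta)<c$ and nonnegative otherwise. Since $q$ is nonincreasing, replacing $q(\beta(\theta))$ by $q(c)$ under the integral can only increase it. Thus, for a.e.\ $\theta$,
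\begin{equation}\label{rearr}
q(\beta(\theta))\bigl(L_\beta(\theta)-\ell(\beta(\theta))\bigr)\le-H_1'(\theta),
\end{equation}
where
\[
H_1(\theta)=\int_{c_0}^1\!\int_0^\infty q(c)\,\pi_c(u,\infty)\Bigl(\int_{\theta-u}^\theta1_{\{\beta<c\}}\Bigr)du\,dc.
\]

\emph{Step 3: a bound on derivatives.} Each $L_\gamma$ is Lipschitz. For a.e.\ $\theta$,
\begin{equation}\label{Lprime}
L_\gamma'(\theta)+\gamma(\theta)=\int\gamma(\theta-u)\,\pi_\gamma^\theta(du)=\int\psi(u)\,\pi_\gamma^\theta(du),
\end{equation}
where
\[
\psi(0)=\gamma(\theta)+\frac{\lambda^2}{1+\lambda},\qquad\psi(u)=\frac{\nu_1'(u)}{\nu_1(u)}=\lambda e^{-u}-1\quad(u>0).
\]
The second equality in \eqref{Lprime} is an integration by parts on $(0,\infty)$, using $\nu_1(0)=\lambda^2$. Since $\lambda^2/(1+\lambda)>\lambda-1$, the function $\psi$ is nonincreasing on all of $[0,\infty)$.

Where $\beta(\theta)\ge c$, the functions $\beta$ and $\beta\vee c$ have the same $\psi$, so stochastic ordering gives $L_\beta'\le L'_{\beta\vee c}$. Where $\beta(\theta)<c$, the first equality in \eqref{Lprime} gives $L'_{\beta\vee c}\ge0$. In both cases,
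\begin{equation}\label{order}
-1_{\{\beta<c\}}L_\beta'\le(L_{\beta\vee c}-L_\beta)'\qquad\text{a.e.}
\end{equation}

\emph{Step 4: integration along the graph.} Complete the graph of $\theta=\log U(e^x)$, $x\ge1$, by vertical segments at its jumps, and parametrize it by $x+\theta$. Both coordinates are nondecreasing Lipschitz functions of the parameter, and on this curve
\[
\overline F(e^\theta)\le e^{-x}\le P(X\ge e^\theta).
\]
Extend $c_*$ to the curve by $c_*=e^{\theta-x}/I(\theta)$. It is Lipschitz in the parameter and takes values in $[c_0,1]$. It equals $\beta(\theta)$ unless $e^\theta$ is an atom of $F$, hence $d\theta$-a.e. Moreover $dx=(1-\beta)\,d\theta-dc_*/c_*$. Define
\[
H_2=\int_{c_*}^1\frac{w(c)}c\bigl(L_\beta(\theta)-\ell(c)\bigr)dc,\qquad
H_3=\int_{c_0}^1\frac{w(c)}c\bigl(L_{\beta\vee c}(\theta)-L_\beta(\theta)\bigr)dc.
\]
By the chain rule, \eqref{rearr} and \eqref{order}, we have along the curve
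\begin{align*}
w(c_*)(L_\beta-\ell(c_*))\,dx
&=q(\beta)(L_\beta-\ell(\beta))\,d\theta+dH_2-\Bigl(\int_\beta^1\frac{w(c)}c\,dc\Bigr)L_\beta'\,d\theta\\
&\le d(H_2+H_3-H_1).
\end{align*}
By \eqref{layer} and \eqref{pibound}, all of $L_\beta$, $L_{\beta\vee c}$ and $\ell(c)$ lie in $[\ell(1),\ell(1)+\lambda^2]$. Together with \eqref{pibound} and $q\le w\le1+K$, this gives $|H_i|\le(1+K)^2\lambda^2$ for $i=1,2,3$.

Let $V_\lambda(x)$ be the value of $H_2+H_3-H_1$ at the point $(x,\log U(e^x))$, minus the value that the same expression takes for $\beta\equiv c_*=1/(1+a)$. Then \eqref{logB} follows from \eqref{tangent}. For $u>0$ and $\theta=\log U(e^x)$, formula \eqref{trunc} gives
\[
\beta(\theta-u)=\frac{e^{-u}\bigl(1+\|1_{\{W_x>e^{-u}\}}\|\bigr)}{e^{-u}+\|\min(W_x,e^{-u})\|}.
\]
By \eqref{regular}, this ratio and $c_*$ both tend to $1/(1+a)$ when $\delta(x)\to0$. Dominated convergence shows that $V_\lambda$ is negligible.

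\emph{Step 5: return to $\Phi$.} By \eqref{moments}, $\Phi(x)=e^{-\lambda}B[W_x]^{-r}$, and so
\[
\Phi(x)\ge D(a)\Bigl(1-r\log\frac{B[W_x]}{B[P_{A(x)}]}-r\log\frac{B[P_{A(x)}]}{B[P_a]}\Bigr).
\]
By Lemma \ref{facts}(i), there is $\kappa_\lambda>0$ such that
\[
-rD(a)\log\frac{B[P_b]}{B[P_a]}\ge D'(a)(b-a)+\kappa_\lambda(b-a)^2,\qquad0<b\le K.
\]
We take the largest such $\kappa_\lambda$ not exceeding $\lambda^2e^{-\lambda}$, which is measurable in $\lambda$. Now \eqref{logB} gives \eqref{eqdiss} with $\kappa=\kappa_\lambda$ and $V=-rD(a)V_\lambda$. Note that $|V|\le rC_K\lambda^2e^{-\lambda}$.

\medskip
\textbf{General case.} The expression $\Phi-D(a)-D'(a)(A-a)$ is linear in $f$, and it vanishes for affine $f$ by \eqref{moments}. In view of \eqref{decomp} and \eqref{Dprime}, we integrate the inequality of Case 2 against $\lambda^{-2}\rho(d\lambda)$, and add that of Case 1 if $g\not\equiv0$. The resulting $\kappa$ is positive because $f$ is not affine. The resulting $V$ is negligible by dominated convergence, since $\int e^{-\lambda}\rho(d\lambda)<\infty$.
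\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
After subtracting a constant from $f$, we have $D(a)=D'(a)=0$. If $\overline F\in RV_{-\alpha}$, then \eqref{darling} and Proposition \ref{apriori} give $Ef(R_{N(t)})\to0$. Both assertions therefore follow once we show that
\begin{equation}\label{hyp}
\limsup_{t\to\infty}Ef(R_{N(t)})\le0
\end{equation}
implies $\overline F\in RV_{-\alpha}$.

Assume \eqref{hyp}. The function $D$ is strictly increasing on $(a,\infty)$, so $f$ cannot be nonincreasing. Being convex, $f$ is then bounded below and tends to infinity. By Proposition \ref{apriori}(i), $A$ is bounded, and Lemma \ref{diss} applies.

For $0<\varepsilon\le1/16$ and $z\in\mathbb R$, define the weight
\[
\omega(x)=E\exp(-\varepsilon|x-z-\log\Theta|).
\]
Below, $o(1)$ refers to $z\to\infty$ with $\varepsilon$ fixed, and $C$ does not depend on $\varepsilon$ or $z$. We have $0<\omega\le1$ and
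\begin{equation}\label{weight}
\int_{\mathbb R}\omega=2/\varepsilon,\qquad|\omega(x+u)-\omega(x)|\le(e^{\varepsilon|u|}-1)\,\omega(x).
\end{equation}
For fixed $x$, both $\omega(x)$ and $\int_{-\infty}^x\omega$ are $o(1)$.

\emph{Step 1: averaging the hypothesis.} With $G(n)=Ef(R_n)$, Proposition \ref{apriori}(ii) and \eqref{hyp} give
\[
\int_{\mathbb R}\omega(x)G(\lceil e^x\rceil)\,dx=\int_{\mathbb R}e^{-\varepsilon|u-z|}EG(\lceil e^u\Theta\rceil)\,du\le o(1).
\]
For $n\ge2$ we have $\int_{\log(n-1)}^{\log n}\omega=\omega(\log n)(n^{-1}+O(n^{-2}))$, and $\sum_n\omega(\log n)n^{-2}=o(1)$. Since $E|f(R_n)|$ is bounded, Proposition \ref{logav} applies to the positive and negative parts of $f$ with finite sums. It yields
\begin{equation}\label{avg}
\int_0^\infty E\bigl\{\omega(x+\zeta_x)f(1+Z[W_x])\bigr\}\,dx\le o(1),\qquad\zeta_x=\log Y_x-x.
\end{equation}

\emph{Step 2: removing the shift $\zeta_x$.} We have $\zeta_x\to\zeta=\log\Gamma_r$ a.s.\ and $Ee^{\zeta_x}=r$. Also $P(e^{\zeta_x}\le y)\le y$, because $Y_x$ stochastically dominates a geometric variable on $\{1,2,\dots\}$ with success probability $e^{-x}$. Hence $\sup_{x>0}Ee^{|\zeta_x|/2}<\infty$.

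Write $f_*=f(1+Z_a)$, so that $Ef_*=0$. The integrand in \eqref{avg} equals
\begin{equation}\label{three}
\omega(x)\Phi(x)+E\bigl\{(\omega(x+\zeta_x)-\omega(x))(f(1+Z[W_x])-f_*)\bigr\}+E\{\omega(x+\zeta_x)f_*\}.
\end{equation}
By \eqref{weight}, $|\omega(x+\zeta_x)-\omega(x)|\le4\varepsilon e^{|\zeta_x|/4}\omega(x)$. So the Cauchy--Schwarz inequality bounds the absolute value of the second term by $C\varepsilon\omega(x)\Delta(x)$, where
\[
\Delta(x)^2=E\bigl(f(1+Z[W_x])-f_*\bigr)^2.
\]
The function $\Delta$ is negligible. Indeed, $E|Z[W_x]-Z_a|\le r\|W_x-P_a\|$, all moments of $Z[W_x]$ are bounded in $x$, and \eqref{regular} applies.

In the third term of \eqref{three}, replacing $\zeta_x$ by $\zeta$ causes an error of at most
\[
\omega(x)\,E\bigl\{e^{\varepsilon|\zeta|}(e^{\varepsilon|\zeta_x-\zeta|}-1)|f_*|\bigr\}.
\]
As $\varepsilon\le1/16$, the factor in front of $|f_*|$ is bounded in $L^2$, and it tends to $0$ a.s. The expectation is therefore bounded and tends to $0$ as $x\to\infty$. So the error has integral $o(1)$. Furthermore,
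\[
\int_{\mathbb R}E\{\omega(x+\zeta)f_*\}\,dx=(2/\varepsilon)Ef_*=0,
\]
and the part of this integral over $x<0$ is $o(1)$ by \eqref{weight}. Thus the third term has integral $o(1)$, and
\begin{equation}\label{upper}
\int_1^\infty\omega\Phi\le C\varepsilon\int_1^\infty\omega\Delta+o(1).
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eqdiss}, $V$ is locally of bounded variation and $(\Phi-\kappa(A-a)^2)\,dx\ge dV$. We multiply by $\omega$ and integrate by parts, using $|\omega'|\le\varepsilon\omega$ and $\omega(\infty)=0$. With $Q=\int_{\mathbb R}\omega\,(A-a)^2$, this gives
\[
\int_1^\infty\omega\Phi\ge\kappa Q-\varepsilon\int_1^\infty\omega|V|+o(1).
\]
Combine this with \eqref{upper}, and apply \eqref{negl} to the negligible function $C\Delta+|V|$, which does not depend on $\varepsilon$ or $z$. By \eqref{weight}, $\int\omega\delta\le2Q/(1-\varepsilon)\le3Q$. Hence
\[
\kappa Q\le2\eta+3\varepsilon C_\eta Q+o(1).
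\]
Given $\eta$, choose $\varepsilon$ with $3\varepsilon C_\eta\le\kappa/2$. Then $\limsup_{z\to\infty}Q\le4\eta/\kappa$. On the other hand, $Q\ge\delta(z)\,Ee^{-|\log\Theta|}$ for every such $\varepsilon$. Since $\eta$ is arbitrary, $\delta(z)\to0$. By \eqref{regular}, $U(e^{z-v})/U(e^z)\to e^{-v/\alpha}$ for all $v>0$, which means that $\overline F\in RV_{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{quad}]
For $f(x)=(x-y)^2$, formula \eqref{moments} gives
\[
D(b)=r\Bigl(\frac b{2+b}+b^2\Bigr)+(1+rb-y)^2.
\]
So $D'(a)=0$ exactly when $y-1-ra=a+(2+a)^{-2}=e_\alpha$. Apply Theorem \ref{main} and \eqref{meanvar}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{given}]
The choice of $\alpha$ gives $ER^{(\alpha)}=m$. Part (i) and its equality case are Theorem \ref{main} for the loss $f(x)-D'(a)x/r$. In part (ii), Proposition \ref{apriori} shows that all moments of $R_{N(t)}$ are bounded. Hence $ER_{N(t)}\to m$ and $Ef(R_{N(t)})\to Ef(R)$, and (i) applies.
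\end{proof}

\begin{proof}[Proof of Proposition \ref{range}]
By \eqref{meanvar}, the right side of \eqref{region} is $\var R^{(\alpha)}$ for $\alpha=(m-1)/(m+s)$. So necessity is Corollary \ref{given}(ii) with $f(x)=x^2$.

For sufficiency we use log-periodic tails, as in the theory of semistable laws (see \cite{CM}). Let $a=(m-1)/r$. Let $\tilde A$ be a positive $C^1$ function on $\mathbb R$ with period $p$, mean value $a$ and $\tilde A'\le1$. Then
\[
h(x)=x-\log\tilde A(x)+\int_0^x\frac{du}{\tilde A(u)}
\]
is increasing, so $U(e^x)=e^{h(x)}$, $x>0$, defines a claim distribution. The functions $\tilde W_x(v)=e^{h(x-v)-h(x)}$ are $p$-periodic in $x$. They satisfy $\|\tilde W_x\|=\tilde A(x)$ and $\tilde W_x\le CP_b$ with $b=\max\tilde A$. Moreover $W_x(v)=\tilde W_x(v)1_{\{v<x\}}$.

Let $N$ be mixed Poisson with $\log\Theta$ uniform on $[0,p]$. In decreasing order, the claims up to time $t$ are distributed as the variables $U(t\Theta/\Gamma_k)$ with $\Gamma_k<t\Theta$, where $\Theta$ is independent of $(\Gamma_k)$. Therefore
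\[
R_{N(t)}\overset{D}{=}1+Z[W_\xi],\qquad\xi=\log(t\Theta/\Gamma_r).
\]
As $t\to\infty$, we have $0\le Z[\tilde W_\xi]-Z[W_\xi]\le C\sum_{v_i\ge\xi}P_b(v_i)\to0$ a.s. For each $t$, the residue of $\xi$ modulo $p$ is uniform and independent of $(\Gamma_k)$. Hence $R_{N(t)}$ converges in law to a variable $R$, whose law is the average over $x\in[0,p]$ of the laws of $1+Z[\tilde W_x]$. By \eqref{moments}, $ER=m$ and
\[
E(R-1)^2=\frac1p\int_0^p\bigl(r\|\tilde W_x^2\|+r(r+1)\tilde A(x)^2\bigr)\,dx.
\]
Positive smooth periodic functions with mean value $a$ can have an arbitrarily large mean square, and stretching the period enforces $\tilde A'\le1$. So we can choose $\tilde A$ with $\var R\ge\sigma^2$. The functions $(1-u)a+u\tilde A$, $0\le u\le1$, satisfy the same conditions. By dominated convergence, $\var R$ is continuous in $u$, and it equals $\var R^{(\alpha)}$ at $u=0$. Thus the value $\sigma^2$ is attained.
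\end{proof}

\section{Conclusion}\label{sec6}

Regular variation with index $-\alpha$, $0<\alpha<1$, is the solution of a minimization problem for the ratio of a trimmed sum to its largest term. This holds for every fixed number of removed claims, every NMP count with positive mixing variable, and every loss in $\mathcal C$ with optimal index $\alpha$. For modelling, it means that a Pareto-type tail calibrated to the limiting mean of the ratio gives the most optimistic value of its limiting variance and higher moments.

The class $\mathcal C$ does not contain the stop-loss functions $(x-y)_+$. We have not settled whether Darling's law is minimal in the full convex order among limit laws with the same mean.

\end{document}
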